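\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Shared Flows for Conditional Generation:\\ Existence, the Optimal Encoder, and the Price of Invertibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
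Conditional normalizing flows such as the invertible graph neural network (iGNN) use one invertible map to carry each of $K$ data classes to its own Gaussian component, and regularize that map by a transport cost. We analyze this model for every finite $K$ in dimension $d\ge2$, assuming finite second moments. For non-atomic classes, a shared smooth flow can reach given targets with arbitrarily small Wasserstein error exactly when one Markov kernel maps every class to its target. The least transport cost then obeys a Benamou--Brenier formula. For data of finite entropy and a fixed Gaussian code, we compute the infimum of the training objective. The optimal encoder shifts the data by a posterior mean and then applies a Brenier map, provided the shifted data have a density. This encoder can fail to be invertible, even for two Gaussian classes and arbitrarily strong regularization. Suppose it does, and the posterior is piecewise locally Lipschitz. Then an encoder within a small $\eps$ of the infimum has an inverse with Lipschitz constant at least $c\eps^{-3/2}$, and $L$ residual blocks with Lipschitz constant $1/2$ leave an excess of at least $cL^{-4/3}$. An explicit example attains the rate $L^{-4/3}$.
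\end{abstract}

\section{Introduction}

Inverse prediction asks for samples of an input $X$ that are consistent with a given label $Y$. The iGNN model of Xu, Cheng and Xie \cite{ignn} solves it with a single invertible encoder $F$. The encoder is trained so that $F(X)$ is Gaussian given $Y$, with a mean that depends on the label. Prediction applies a linear classifier to $F(X)$, and generation applies $F^{-1}$ to a Gaussian sample. A transport penalty on the layers is meant to keep $F$ invertible.

The encoder does not see the label, so one velocity field has to move all $K$ classes. This distinguishes the problem from ordinary optimal transport (OT), and the flow theory in \cite{ignn} is restricted to $K=1$. For $K>1$, the existence of a shared flow is postulated there as Assumption~1. The regularized optimum is expected to be a regular flow, as it is for one class, and the case for invertibility rests on this expectation. The analysis of $K>1$ and approximation by deep residual networks are the first two open directions listed in that paper.

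In this work we determine when shared flows exist and what the optimum of the training objective is. For $K>1$ the optimum can be a many-to-one map, whatever the strength of the penalty. Invertible flows still approach its value, by interleaving different parts of the data at finer and finer scales. We quantify what this costs. Throughout, $d\ge2$ and all distributions have finite second moments. The contributions are the following.

$\bullet$ For non-atomic classes, we characterize the targets that shared flows can approach and identify the least transport cost (Theorem~\ref{thm:BB}). Assumption~1 of \cite{ignn} holds exactly when the classes are mutually singular. For mutually singular classes with bounded, compactly supported densities of bounded variation, the depth needed to reach $K\ge2$ Gaussian targets within $\eps$ has order $\log(1/\eps)$ (Theorem~\ref{thm:depth}).

$\bullet$ For data of finite entropy and a fixed code and classifier, we solve the population iGNN objective, including its classification loss (Theorem~\ref{thm:opt}). Under a non-degeneracy condition, all near-optimal encoders converge to one map, and the distributions they generate have explicit limits.

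$\bullet$ When that map is not injective and the posterior is piecewise locally Lipschitz, we prove the lower bounds $\eps^{-3/2}$ for the Lipschitz constant of the inverse and $L^{-4/3}$ for the excess at depth $L$ (Theorem~\ref{thm:price}).

$\bullet$ Injectivity fails for an open set of pairs of Gaussian classes, at every penalty strength (Proposition~\ref{prop:two}). On an explicit example with separated classes, the excess at depth $L$ has order exactly $L^{-4/3}$ (Theorem~\ref{thm:sharp}).

\medskip\noindent
{\it Notation.} $F_\#p$ is the push-forward of $p$, and $W_2$ is the Wasserstein-2 distance. A measure and its density share a symbol, and $\Ent(\rho)=\int\rho\log\rho$. For a Markov kernel $\kappa$, we write $\kappa p=\int\kappa(x,\cdot)\,p(dx)$. Lebesgue measure is $|\cdot|$. Positive constants $c,C$ may depend on the data, the targets and the parameters of the objective, but not on the encoder, its depth or its accuracy.

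\section{Background}

\subsection{Related works}

\noindent
{\it Simultaneous transport.} The comparison of families of distributions through a common Markov kernel is due to Blackwell \cite{blackwell}. Wang and Zhang \cite{wang} developed the static transport problem over such kernels, including conditions under which maps and kernels give the same infimum. Gazdieva et al.\ \cite{gazdieva} study an unbalanced version with neural solvers. Theorem~\ref{thm:BB} is a dynamic counterpart for smooth invertible flows. The approximation of non-invertible maps and generalized flows by smooth ones goes back to Shnirelman \cite{shnirelman} and Brenier and Gangbo \cite{gangbo}. We use the device of shrinking cells to points and steering the points, which is familiar from neural ODEs \cite{li,ruiz}. Here it must control the energy and the log-Jacobian together. Factorization into near-identity layers was studied in \cite{bartlett}.

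\medskip\noindent
{\it Regularized and conditional flows.} Transport penalties were used in \cite{finlay,onken}, and class-conditional Gaussian codes in \cite{izmailov,ardizzone}. For one class, the regularized objective is a step of the Jordan--Kinderlehrer--Otto (JKO) scheme \cite{jko}, as noted in \cite{ignn,vidal}. We reduce any number of classes to one such step from a modified source. The resulting encoder is closely related to Brenier's polar factorization \cite{brenier}.

\medskip\noindent
{\it Loss of invertibility.} Exploding inverses in trained networks are documented in \cite{exploding}. Cornish et al.\ \cite{cornish} prove that bi-Lipschitz constants diverge when the supports of the source and target are topologically different. Our mechanism also occurs when all densities are smooth and positive. The lower bound balances displacement against interface area, an idea taken from the theory of microstructure \cite{muller}. One step of its proof follows the mollification argument behind the Kohn--Otto interpolation inequality \cite{otto}.

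\subsection{Encoders and transport cost}

An \emph{encoder} is a bi-Lipschitz bijection $F$ of $\R^d$, together with absolutely continuous paths $x(t)$, depending measurably on $x(0)$, such that $x(1)=F(x(0))$. For $x(0)=X$, its transport cost is
\[
\T=\E\int_0^1|\dot x(t)|^2dt\ \ge\ \E|F(X)-X|^2 .
\]
Two kinds of encoder are of interest.

$\bullet$ A \emph{flow} solves $\dot x=v(x,t)$ for a smooth, compactly supported $v$.

$\bullet$ A \emph{network of depth $L$} has $x_l=x_{l-1}+f_l(x_{l-1})$ with $\Lip(f_l)\le1/2$, and $F(x_0)=x_L$. Its path interpolates $x(l/L)=x_l$ linearly, so $\T=L\sum_l\E|x_l-x_{l-1}|^2$.

The Lipschitz condition is the usual guarantee of invertibility for residual blocks \cite{iresnet}. The blocks are otherwise arbitrary, so our lower bounds hold at any width. For large $L$, cutting a flow into $L$ equal time steps gives a network with the same $F$ and no larger $\T$.

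\section{Setup}\label{sec:setup}

The label $Y$ takes the value $k\in\{1,\dots,K\}$ with probability $\pi_k>0$, and $X\mid Y=k$ has law $p_k$. Write $p=\sum_k\pi_kp_k$ and $\eta_k(x)=\PP(Y=k\mid X=x)$.

The Gaussian code is $q_k=\mathcal N(\mu_k,\sigma^2I)$. The loss $\ell(h,k)$ is $-\log q_k(h)$ plus $\lambda\ge0$ times the cross-entropy of a linear classifier with weights $w_k$ and biases $\beta_k$. For suitable constants $b_k$,
\begin{equation}\label{eq:loss}
\begin{gathered}
\ell(h,k)=U(h)-\langle a_k,h\rangle+b_k,\\
U(h)=\frac{|h|^2}{2\sigma^2}+\lambda\log\sum_je^{\langle w_j,h\rangle+\beta_j},\qquad a_k=\frac{\mu_k}{\sigma^2}+\lambda w_k .
\end{gathered}
\end{equation}
For $\gamma>0$, the population objective is
\begin{equation}\label{eq:J}
J(F)=\E\big[\ell(F(X),Y)-\log|\det DF(X)|\big]+\gamma\T .
\end{equation}
This is the objective of \cite{ignn}, with the penalty proportional to depth as recommended there. We hold the code and classifier fixed, and write $J_L$ for the infimum of $J$ over networks of depth $L$.

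\begin{remark}[Invertibility must be imposed]
Let $f$ be a sawtooth function of the first coordinate, with slopes $\pm n$ and height $1/n$. The map $x+f(x)e_1$ has $|\det|\ge n-1$ and vanishing transport cost. Thus \eqref{eq:J} is unbounded below over non-invertible maps.
\end{remark}

\section{Theory: Shared flow}\label{sec:shared}

In this section the targets $q_k$ are arbitrary unless stated otherwise. All proofs are in Appendix~\ref{sec:proofs}.

\subsection{Existence and least transport cost}

We call $(q_k)$ a \emph{degradation} of $(p_k)$ if one Markov kernel $\kappa$ satisfies $\kappa p_k=q_k$ for all $k$. Let $\T_\eps$ be the infimum of $\T$ over flows satisfying
\begin{equation}\label{eq:fit}
\max_kW_2(F_\#p_k,q_k)\le\eps .
\end{equation}

\begin{theorem}[Shared Benamou--Brenier formula]\label{thm:BB}
Let $d\ge2$ and let $p$ be non-atomic. If $(q_k)$ is a degradation of $(p_k)$, then flows satisfying \eqref{eq:fit} exist for every $\eps>0$, and
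\[
\lim_{\eps\to0}\T_\eps=\min\Big\{\iint|x-h|^2\kappa(x,dh)\,p(dx):\ \kappa p_k=q_k\text{ for all }k\Big\}.
\]
Otherwise, for some $\eps>0$, no measurable map satisfies \eqref{eq:fit}.
\end{theorem}

For $K=1$ the right side is $W_2^2(p,q_1)$, as in \cite{bb}. For Gaussian targets, the criterion says that the Gaussian channel $k\mapsto q_k$ is a degraded version of the data channel $k\mapsto p_k$.

Assumption~1 of \cite{ignn} asks for $\delta,C>0$ with the following property. Whenever $\eps<1/2$ and the components $\mathcal N(\mu_k,\sigma^2I)$ give mass at least $1-\eps$ to sets at mutual distance at least $\delta$, some smooth flow satisfies \eqref{eq:fit} with error $C\eps$. Here $\sigma$ is fixed and the means are arbitrary.

\begin{corollary}\label{cor:assumption}
For $d\ge2$ and non-atomic $p$, this assumption holds if and only if $p_1,\dots,p_K$ are mutually singular.
\end{corollary}

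In particular, nested or linked classes present no obstruction.

\subsection{Depth}

\begin{theorem}[Logarithmic depth]\label{thm:depth}
Let $d\ge2$ and $0<\eps<1/2$.

(i) Suppose the $p_k$ have bounded, compactly supported densities of bounded variation. If $(q_k)$ is a degradation of $(p_k)$ with finite fourth moments, then a network of depth at most $C\log(1/\eps)$ satisfies \eqref{eq:fit}.

(ii) If $(p_k)$ is not a degradation of $(q_k)$, then every network satisfying \eqref{eq:fit} has depth at least $\log_2(c/\eps)$.
\end{theorem}

A kernel cannot make overlapping measures mutually singular. Hence (ii) applies to $K\ge2$ mutually singular classes with Gaussian targets. This theorem concerns the fit alone. Once the transport cost is included, convergence in depth can be much slower.

\section{Theory: Optimal encoder}\label{sec:optimal}

From now on $q_k$ is the Gaussian code, and $p$ has a density with finite $\Ent(p)$.

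\subsection{Solution of the training problem}

Define the \emph{posterior shift} $G$, its law $\nu$, and a potential $V$ by
\begin{equation}\label{eq:G}
G(x)=2\gamma x+\sum_k\eta_k(x)a_k,\qquad \nu=G_\#p,\qquad V(h)=U(h)+\gamma|h|^2 .
\end{equation}

\begin{lemma}[Optimal latent law]\label{lem:psi}
There is a unique convex $\psi:\R^d\to\R$ such that $\rho_*=e^{\psi-V}$ is a probability density with finite second moment and $(\nabla\psi)_\#\rho_*=\nu$. It has at most quadratic growth, and its Legendre transform $\varphi$ is in $L^1(\nu)$.
\end{lemma}

This is the optimality condition for a JKO step from $\nu$. Put
\[
D(z,h)=\varphi(z)+\psi(h)-\langle z,h\rangle\ge0,\qquad
J_*=\E b_Y+\gamma\E|X|^2-\Ent(p)-\int\varphi\,d\nu .
\]

\begin{theorem}[Optimal encoder]\label{thm:opt}
Let $d\ge2$.

(i) Every encoder satisfies
\begin{equation}\label{eq:identity}
J(F)-J_*=\KL(F_\#p\,\|\,\rho_*)+\E D\big(G(X),F(X)\big)+\gamma\,\E\int_0^1\big|\dot x(t)-(F(X)-X)\big|^2dt .
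\end{equation}

(ii) The infimum of $J$ over flows is $J_*$, and $J_L\to J_*$.

(iii) Suppose $\nu$ has a density, and let
\[
F_*=\nabla\varphi\circ G .
\]
If $J(F_n)\to J_*$, then $F_n(X)\to F_*(X)$ in probability. Moreover, the generated law $(F_n^{-1})_\#q_k$ converges in total variation to the law with density
\[
p(x)\,\frac{q_k(F_*(x))}{\rho_*(F_*(x))}.
\]
\end{theorem}

\begin{remark}[Graph data]
On a graph with $N$ nodes and $K$ labels per node, the label set has $K^N$ elements. The factorized code of \cite{ignn} and a nodewise linear classifier give a loss of the form \eqref{eq:loss}, with $a_Y=(a_{Y_v})_v$. Then $G(x)_v=2\gamma x_v+\E[a_{Y_v}\mid X=x]$. The labels therefore enter the optimal encoder only through the $N$ single-node posteriors.
\end{remark}

\subsection{The price of invertibility}

\begin{assumption}[Regular posterior]\label{ass}
(A1) There is a finite Borel partition of $\R^d$ such that, on each piece, $(\eta_k)_k$ agrees $p$-a.e.\ with a locally Lipschitz function on $\R^d$. (A2) The law $\nu$ has a density.
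\end{assumption}

Condition (A1) holds for positive $C^1$ class densities, and also when $Y$ is a function of $X$. Given (A1), condition (A2) holds for all but countably many $\gamma$. Indeed, for each $x$ the Jacobian determinant of the relevant piece of $G$ vanishes for at most $d$ values of $\gamma$. So, outside a countable set of $\gamma$, it is nonzero $p$-a.e., and the area formula applies.

\begin{definition}
The optimum \emph{folds} if $X$ is not almost surely a measurable function of $G(X)$.
\end{definition}

Under (A2) we have $G=\nabla\psi\circ F_*$ almost surely. Folding thus means that $F_*$ is not injective on any set of full $p$-measure. The next inequality says that a near-optimal encoder then has no decoder that is both accurate and regular.

\begin{proposition}[Decoder inequality]\label{prop:decoder}
Suppose Assumption~\ref{ass} holds and the optimum folds. There is $c>0$ such that, for every $\eps>0$, every encoder with $J(F)\le J_*+\eps$, and every Lipschitz map $\Theta:\R^d\to\R^d$,
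\[
\big(1+\Lip(\Theta)\sqrt\eps\,\big)\Big(\E|\Theta(F(X))-X|^2+\eps\Big)\ge c .
\]
\end{proposition}

We apply it to two decoders. One is $F^{-1}$. The other extrapolates backward along the displacement made by the last residual block.

\begin{theorem}[Price of invertibility]\label{thm:price}
Suppose $d\ge2$, Assumption~\ref{ass} holds and the optimum folds. Then no encoder attains $J_*$, and there are $c,\eps_0>0$ such that:

(i) every encoder with $J(F)-J_*\le\eps\le\eps_0$ has $\Lip(F^{-1})\ge c\,\eps^{-3/2}$;

(ii) $J_L-J_*\ge c\,L^{-4/3}$ for every $L\ge1$.
\end{theorem}

\section{Examples}\label{sec:examples}

\subsection{Two smooth classes}

\begin{proposition}[Folding criterion]\label{prop:two}
Let $K=2$, let the class densities be positive and $C^1$, and assume (A2). The optimum folds if and only if
\[
\inf_x\ \langle a_1-a_2,\nabla\eta_1(x)\rangle<-2\gamma .
\]
If the classes are Gaussian and the difference of their precision matrices is invertible and indefinite, then (A2) holds and the optimum folds for every $\gamma>0$ and all $a_1\ne a_2$.
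\end{proposition}

For instance, take the classes $\mathcal N(0,\mathrm{diag}(2,1))$ and $\mathcal N(0,\mathrm{diag}(1,2))$, with $\lambda=0$. No penalty strength and no choice of distinct code means makes the optimum invertible.

\subsection{Sharpness of the depth exponent}

Let $d\ge2$, $\sigma=1$, $\gamma=1/2$ and $\lambda=0$. The label is uniform on $\{\pm1\}$, and $\mu_y=-2ye_1$. Let $S$ have density proportional to $\exp(\sqrt{1+s^2}-s^2)$, and set $\zeta(s)=s/\sqrt{1+s^2}$. Take $(u,u')\in\R\times\R^{d-2}$ standard normal, with $Y$, $S$ and $(u,u')$ independent, and put
\[
X=(2Y+\zeta(S),\,u,\,u').
\]
The two classes are at distance $2$. Here $G(X)=(\zeta(S),u,u')$ and $V(h)=|h|^2$. Up to a constant,
\[
\psi(h)=\sqrt{1+h_1^2}+\tfrac12(|h|^2-h_1^2),\qquad\text{so}\qquad F_*(X)=(S,u,u').
\]
Assumption~\ref{ass} holds and the optimum folds.

\begin{theorem}\label{thm:sharp}
In this example, $cL^{-4/3}\le J_L-J_*\le CL^{-4/3}$ for all $L\ge1$.
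\end{theorem}

The construction sorts the classes into alternating lanes of width $w$, along which they slide past each other. Sorting costs order $w^2$. At the end the lanes must touch in order to fill the latent space. The Lipschitz constraint then slows a layer of thickness $1/L$ along each interface for a time $1/L$, which costs order $1/(wL^2)$. The two costs balance at $w=L^{-2/3}$.

\section{Discussion}

With several classes, the transport penalty selects a unique limiting encoder under (A2), but that encoder need not be invertible. Its almost-everywhere injectivity is decided by the posterior shift \eqref{eq:G}, which depends only on the Bayes posterior and the parameters of the objective.

Several limitations remain. The lower bound $L^{-4/3}$ holds for every folding optimum under Assumption~\ref{ass}, but the matching upper bound is proved only for one example. Other fold geometries may converge more slowly. We do not show that the exponent $3/2$ is sharp. Our upper bounds use arbitrary Lipschitz blocks and control neither width nor graph locality. The constants also depend on the code and on the dimension.

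\appendix
\section{Proofs}\label{sec:proofs}

We use three classical results \cite{evans,federer}. By Alexandrov's theorem, a convex function has a second-order expansion at almost every interior point of its domain. By the area formula, $\int g\,|\det Df|\,dx=\int\sum_{x\in f^{-1}(z)}g(x)\,dz$ for locally Lipschitz $f:\R^d\to\R^d$ and Borel $g\ge0$. By Kirszbraun's theorem, a Lipschitz map from a subset of $\R^d$ to $\R^d$ extends to $\R^d$ with the same constant.

\subsection{Proofs in Section \ref{sec:shared}}

\begin{lemma}\label{lem:approx}
Let $d\ge2$, let $X\sim p$ be non-atomic, and let $H\sim\rho$ be coupled to $X$. There are flows $F_n$ such that the law of $(X,F_n(X))$ converges in $W_2$ to that of $(X,H)$, and $\limsup\T(F_n)\le\E|X-H|^2$. If $\Ent(p)$ and $\Ent(\rho)$ are finite, the flows can also be chosen with
\[
\limsup_n\ -\E\log\det DF_n(X)\le\Ent(\rho)-\Ent(p).
\]
\end{lemma}

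\begin{proof}
If $X'$ is an independent copy of $X$, then $X\ne X'$ almost surely. By Fubini's theorem, almost every one-dimensional projection of $p$ is non-atomic. Rotate the coordinates so that all coordinate marginals are non-atomic.

\emph{Truncation.} Let $\Omega=[-R,R)^d$ with $R\ge1$. If $X\notin\Omega$, put $H^R=X$. If $X,H\in\Omega$, put $H^R=H$. Otherwise let $H^R$ be an independent uniform point of $[0,1)^d$. Then $H^R\to H$ in $L^2$.

In the finite-entropy case, let $\rho^R$ be the density of $\PP(H^R\in\cdot\,,X\in\Omega)$. It tends to $\rho$ a.e.\ and is at most $\rho+1_{[0,1)^d}$. The bound $-t\log t\le t|h|^2+e^{-|h|^2}$ and dominated convergence give $\Ent(\rho^R)\to\Ent(\rho)$. Likewise $\Ent(p1_\Omega)\to\Ent(p)$.

\emph{Boxes.} Tile $\Omega$ by cubes $Q_a$ of small side $s$. Set $m_{ab}=\PP(X\in Q_a,H^R\in Q_b)$ and $m_b=\sum_am_{ab}$, and keep only the pairs with $m_{ab}>0$. Cut each source cube of positive mass into parallel slabs $A_{ab}$ with $p(A_{ab})=m_{ab}$. Cut each target cube of positive mass into slabs $B_{ab}$ of volume $s^dm_{ab}/m_b$. Index the pairs by $i$, and let $B_i'$ be $B_i$ shrunk about its center by the factor $1-s$.

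Let $\Phi$ map each $A_i$ onto $B_i'$ by a coordinatewise increasing affine map, and let it be the identity outside $\Omega$. The pairs $(X,\Phi(X))$ and $(X,H^R)$ give the same mass to each $Q_a\times Q_b$. Their laws are therefore within $\sqrt{2d}\,s$ in $W_2$. In the finite-entropy case,
\begin{align*}
-\E\log\det D\Phi(X)&=\sum_bm_b\log\frac{m_b}{s^d}-\sum_im_i\log\frac{m_i}{|A_i|}+O(s)\\
&\le\Ent(\rho^R)-\sum_ap(Q_a)\log\frac{p(Q_a)}{s^d}+O(s),
\end{align*}
by Jensen's inequality. As $s\to0$, the last sum tends to $\Ent(p1_\Omega)$, by Lebesgue differentiation, Fatou's lemma and Jensen's inequality.

\emph{Motion.} Choose interior points $x_i\in A_i$ and $y_i\in B_i'$. The paths $(1-t)x_i+ty_i$ and $(1-t)x_j+ty_j$ can meet only if $x_i-x_j$ and $y_i-y_j$ are parallel. Since $d\ge2$, a generic choice avoids this for all $i\ne j$. Fix $\alpha>0$ so small that the closed boxes $x_i+\alpha(A_i-x_i)$, translated along these paths, stay disjoint and inside $\Omega$, and end in the interiors of the $B_i$.

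The flow has three stages. During a time $s$, contract $A_i$ toward $x_i$, with a scale factor decreasing linearly from $1$ to $\alpha$. During a time $1-2s$, translate the small boxes. During a time $s$, deform them onto the $B_i'$ by linear interpolation. In the last two stages the moving boxes are compact and disjoint, so cutoffs give smooth velocity fields supported in $\Omega$. Fix these fields.

For the first stage, use $v=-c(t)\chi_i(x)(x-x_i)$ on $A_i$, where $c(t)$ is the contraction rate. The smooth cutoff $\chi_i$ is supported in the interior of $A_i$ and is non-increasing along rays from $x_i$. It equals $1$ on a box that contains $x_i$ and all but a fraction $\delta$ of the mass of $A_i$. Then $\operatorname{div}v\ge-d\,c(t)$, so this stage has Jacobian at least $\alpha^d$. Its speed is bounded uniformly in $\delta$.

The resulting map equals $\Phi$ outside a set of mass at most $\delta$. On that set, the speed and $-\log\det$ are bounded above independently of $\delta$. As $\delta\to0$, the cost is therefore at most
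\[
(1-2s)^{-1}\sum_im_i|x_i-y_i|^2+2ds+o(1).
\]
A smooth change of time joins the stages at arbitrarily small extra cost. Let $\delta\to0$, then $s\to0$, then $R\to\infty$, and take a diagonal sequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:BB}]
Suppose $p(dx)\kappa_n(x,dh)\to p(dx)\kappa(x,dh)$ weakly. Approximating $\eta_k$ in $L^1(p)$ by bounded continuous functions shows that the integrals of $\eta_k(x)f(h)$ converge for bounded continuous $f$. Since $\eta_kp=\pi_kp_k$,
\begin{equation}\label{eq:closed}
\kappa_np_k\to\kappa p_k\quad\text{weakly, for every }k .
\end{equation}

Take maps $F_n$ whose errors in \eqref{eq:fit} tend to zero. The laws of $(X,F_n(X))$ are tight, and by \eqref{eq:closed} every limit gives a kernel with $\kappa p_k=q_k$. This proves the last assertion. For flows, lower semicontinuity and $\T\ge\E|F_n(X)-X|^2$ give an admissible kernel of cost at most $\lim_{\eps\to0}\T_\eps$, whenever this limit is finite.

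Conversely, apply Lemma~\ref{lem:approx} to any admissible kernel. By \eqref{eq:closed}, $(F_n)_\#p_k\to q_k$ weakly. The variables $|F_n(X)|^2$ are uniformly integrable and $p_k\le p/\pi_k$, so the convergence holds in $W_2$. Thus every $\T_\eps$ is at most the cost of that kernel.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:assumption}]
If the classes are carried by disjoint sets, let $\kappa(x,\cdot)=q_k$ on the $k$-th set and apply Theorem~\ref{thm:BB}.

Otherwise two classes, say $p_1$ and $p_2$, dominate a common measure of mass $\alpha>0$. An error of at most $C/2$ implies $\int|F-\mu_k|^2dp_k\le(C/2+\sigma\sqrt d)^2$. Hence
\[
\alpha|\mu_1-\mu_2|^2\le4(C/2+\sigma\sqrt d)^2 .
\]
Sufficiently distant means satisfy the separation hypothesis and violate this inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:depth}]
(i) Two kinds of map have depth $O(\log\Lambda)$, for $\Lambda\ge2$. The first acts on each coordinate by an increasing map $P$ with $P(0)=0$ and slopes in $[1/\Lambda,\Lambda]$. Define $P_j(0)=0$ and $P_j'=(P')^{j/m}$. For $m\ge C\log\Lambda$, each $P_j\circ P_{j-1}^{-1}$ has slopes in $[1/2,3/2]$, and so is one block. The second is a shear, which adds a $\Lambda$-Lipschitz function of some coordinates to the others. To realize it, dilate the argument coordinates by $2\Lambda$, apply one block, and undo the dilation.

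Let $n$ be large, and let $\kappa p_k=q_k$. Let $\Pi(h)$ be the rounding of $h$ to $n^{-1}\mathbb Z^d$ if $|h|\le n^{1/4}$, and $0$ otherwise. It takes at most $Cn^{5d/4}$ values, and $W_2(\Pi_\#q_k,q_k)\le Cn^{-1/4}$.

Averaging $p_k$ over grid cubes of side $1/n$ changes it by at most $C/n$ in $L^1$. Split each cube meeting the support into $n^{2d}$ equal subcubes. Assign values of $\Pi$ to them, in proportions that match the Lebesgue average of $\Pi_\#\kappa(x,\cdot)$ over the cube up to total error $Cn^{-3d/4}\le C/n$. The resulting piecewise constant map $\Phi$ satisfies $\|\Phi_\#p_k-\Pi_\#q_k\|_{\rm TV}\le C/n$.

Let $c_i$ be the centers of the subcubes. Choose $t_i$ within $1/n$ of $\Phi(c_i)$, with second coordinates separated by $n^{-C}$. Three shears send every $c_i$ to $t_i$. The first adds $\sum_{j\ge2}n^{-4(j-1)}x_j$ to $x_1$, which separates the first coordinates by at least $n^{-4d}$. The second sets coordinates $2,\dots,d$ using a piecewise linear function of $x_1$. The third sets $x_1$ using a piecewise linear function of $x_2$. All Lipschitz constants are at most $n^C$, and the two interpolating functions are bounded by $Cn^{1/4}$.

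Precompose with a coordinatewise increasing map that preserves each subcube and contracts all but a fraction $1/n$ of it toward its center. Slopes in $[n^{-C'},n^{C'}]$ suffice for the composite $F$ to satisfy $|F-\Phi|\le2/n$ outside a set of mass $C/n$. Also $|F|\le Cn^{1/4}$ on the support of $p$. Hence $W_2(F_\#p_k,q_k)\le Cn^{-1/4}$, at depth $O(\log n)$.

(ii) By tightness and \eqref{eq:closed}, with the roles of $p$ and $q$ exchanged, the degradations of $(q_k)$ form a weakly closed set. So $\max_kW_2(p_k,(F^{-1})_\#q_k)\ge c$ for all $F$. Since $\Lip(F^{-1})\le2^L$, we get $2^L\eps\ge c$.
\end{proof}

\subsection{Proofs in Section \ref{sec:optimal}}

\begin{proof}[Proof of Lemma \ref{lem:psi}]
The function $V$ is smooth and convex, and $c|h|^2-C\le V(h)\le C(1+|h|^2)$. First let $\nu=\sum_i\nu_i\delta_{z_i}$ be finitely supported, with $\nu_i>0$. For a vector $(f_i)$, put $\psi_f(h)=\max_i(\langle z_i,h\rangle-f_i)$. The function
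\[
\sum_i\nu_if_i+\log\int e^{\psi_f-V}
\]
is unchanged by adding a constant to $f$, and is at least $\sum_i\nu_if_i-\min_if_i-C$. It therefore has a minimizer, which we normalize by $\int e^{\psi_f-V}=1$. Differentiating in $f_i$ shows that $\{\nabla\psi_f=z_i\}$ has mass $\nu_i$.

For general $\nu$, take finitely supported $\nu_n\to\nu$ in $W_2$, with solutions $\psi_n$ and $\rho_n$. Integration by parts gives $\int\langle h,\nabla V-\nabla\psi_n\rangle\,d\rho_n=d$. Since $\langle h,\nabla V(h)\rangle\ge V(h)-V(0)$, the Cauchy--Schwarz inequality bounds the second moments of $\rho_n$ uniformly.

By convexity, $\psi_n\ge\psi_n(h)$ on half of the unit ball about $h$. The normalization then gives $\psi_n(h)\le C(1+|h|^2)$. By tightness, the maximum of $\psi_n$ on a fixed large ball is bounded below. A subsequence therefore converges locally uniformly to a finite convex $\psi$, with gradients converging a.e. It follows that $\rho_n\to\rho_*=e^{\psi-V}$ in $L^1$ and $(\nabla\psi)_\#\rho_*=\nu$. The relation $\varphi(\nabla\psi(h))=\langle\nabla\psi(h),h\rangle-\psi(h)$ gives $\varphi\in L^1(\nu)$.

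For any coupling of $Z\sim\nu$ and $H\sim\rho$, where $\rho$ has finite entropy and second moment,
\begin{equation}\label{eq:dual}
\Ent(\rho)+\int V\,d\rho-\E\langle Z,H\rangle=-\int\varphi\,d\nu+\KL(\rho\|\rho_*)+\E D(Z,H).
\end{equation}
Thus $\rho_*$ is the unique second marginal of a minimizer of the left side. This proves uniqueness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
(i) Let $\rho=F_\#p$. Change of variables gives $-\E\log|\det DF(X)|=\Ent(\rho)-\Ent(p)$. Condition \eqref{eq:loss} on $X$ and expand $|F(X)-X|^2$ to obtain
\begin{align*}
J(F)={}&\E b_Y+\gamma\E|X|^2-\Ent(p)+\Ent(\rho)+\int V\,d\rho-\E\langle G(X),F(X)\rangle\\
&+\gamma\big(\T-\E|F(X)-X|^2\big).
\end{align*}
Now use \eqref{eq:dual} and $\int_0^1\dot x\,dt=F(X)-X$.

(ii) Since $G_\#p=(\nabla\psi)_\#\rho_*$, we can couple $X$ with $H\sim\rho_*$ so that $G(X)=\nabla\psi(H)$. Take $H$ independent of $Y$ given $X$, and apply Lemma~\ref{lem:approx}. As in the proof of Theorem~\ref{thm:BB}, the laws of $F_n(X)$ given each label converge in $W_2$. Since $\ell$ has quadratic growth,
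\[
\limsup_nJ(F_n)\le\E\ell(H,Y)+\Ent(\rho_*)-\Ent(p)+\gamma\E|H-X|^2=J_*,
\]
where the equality follows from \eqref{eq:dual}. Part (i) gives the reverse inequality. Cutting flows into time steps gives $J_L\to J_*$.

(iii) The function $\varphi$ is finite $\nu$-a.e.\ and $\nu$ has a density. So $\varphi$ is differentiable $\nu$-a.e., and $\nabla\varphi$ inverts $\nabla\psi$. In particular $(F_*)_\#p=\rho_*$.

By Alexandrov's theorem, for $\nu$-a.e.\ $z$ there is a finite $A(z)\ge1$ such that $\varphi(z+v)\le\varphi(z)+\langle\nabla\varphi(z),v\rangle+A(z)|v|^2$ for $|v|\le1/A(z)$. Use $\psi(h)\ge\langle z+v,h\rangle-\varphi(z+v)$ and optimize over these $v$. This gives
\begin{equation}\label{eq:alex}
D(z,h)\ge\frac{\min(1,|h-\nabla\varphi(z)|^2)}{4A(z)}\qquad\text{for all }h .
\end{equation}
With \eqref{eq:identity}, this proves convergence in probability.

Pinsker's inequality and invertibility give $\|(F_n^{-1})_\#\rho_*-p\|_{\rm TV}=\|\rho_*-(F_n)_\#p\|_{\rm TV}\to0$. The ratio $r=q_k/\rho_*$ is continuous, and $(F_n^{-1})_\#q_k=(r\circ F_n)\,(F_n^{-1})_\#\rho_*$. With $\min(r,B)$ in place of $r$, the claimed limit follows by bounded convergence. On both sides this truncation removes mass $\int(r-B)_+\,d\rho_*$, which vanishes as $B\to\infty$.
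\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:decoder}]
We may assume that $\eps$ is small. Write $Z=G(X)$, $H_*=F_*(X)$, $H=F(X)\sim\rho$, $\Lambda=\Lip(\Theta)$ and $\delta=\E|\Theta(H)-X|^2$. By \eqref{eq:identity}, both $\KL(\rho\|\rho_*)$ and $\E D(Z,H)$ are at most $\eps$. The sets chosen in Steps 1 and 2 do not depend on $F$ or $\Theta$.

\emph{Step 1: a slab separating two branches.} By (A1), $G$ agrees piecewise with finitely many locally Lipschitz maps $G_j$. Projecting the posteriors onto the simplex, we may assume that $G_j(x)-2\gamma x$ is bounded. Then each $G_j$ is proper. By the area formula, $\bigcup_jG_j^{-1}(z)$ is finite for a.e.\ $z$, hence for $\nu$-a.e.\ $z$. This set carries the conditional law of $X$ given $Z=z$.

Since the optimum folds, that law has at least two atoms for a $\nu$-positive set of $z$. There are only countably many slabs $\Sigma=\{x:a\le x_i\le b\}$ with rational $a<b$. So we can fix one, and a set $E_0$ with $\nu(E_0)>0$, such that for $z\in E_0$ the conditional law charges both sides of $\Sigma$ and
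\[
z\in N:=\R^d\setminus\textstyle\bigcup_jG_j(\Sigma).
\]
The set $N$ is open by properness. Call $\{x_i<a\}$ side $0$ and $\{x_i>b\}$ side $1$. Let $\rho_j$ be the density of $\PP(H_*\in\cdot\,,\ X\text{ on side }j)$. Both $\rho_0$ and $\rho_1$ are positive a.e.\ on $E_1=\{h:\nabla\psi(h)\text{ exists and lies in }E_0\}$, and $|E_1|>0$.

\emph{Step 2: localization.} Let $h_0\in E_1$ be a density point of $E_1$, let $z_0=\nabla\psi(h_0)$, and take $B(z_0,r_0)\subset N$. By differentiability, there is $s\in(0,1)$ with
\[
0\le\psi(h)-\psi(h_0)-\langle z_0,h-h_0\rangle\le r_0s/2\qquad\text{on }B(h_0,2s).
\]
Let $O=B(h_0,s)$. For $h\in O$ and $z\notin N$, put $h'=h+s(z-z_0)/|z-z_0|$. Then
\[
D(z,h)\ge\langle z,h'-h\rangle-\psi(h')+\psi(h)\ge r_0s/2 .
\]
Since $X\in\Sigma$ implies $Z\notin N$,
\begin{equation}\label{eq:slab}
\PP(X\in\Sigma,\ H\in O)\le C\eps .
\end{equation}

Choose $E\subset E_1\cap B(h_0,s/2)$ of positive measure on which $\rho_0,\rho_1\ge c_0>0$ and $A\circ\nabla\psi$ is bounded. By \eqref{eq:alex},
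\begin{equation}\label{eq:close}
\E\big[\min(1,|H-H_*|^2);\,H_*\in E\big]\le C\eps .
\end{equation}
Define weights $\omega_j=c_0\,1\{H_*\in E,\ X\text{ on side }j\}/\rho_j(H_*)\in[0,1]$. Under either weight, $H_*$ has law $c_01_E\,dh$.

\emph{Step 3: the interface is small.} Let $g(h)$ be the piecewise linear function of $\Theta(h)_i$ that rises from $0$ to $1$ across the middle third of $[a,b]$. Then $\Lip(g)\le C\Lambda$. Outside an event of probability $C\delta$, we have $|\Theta(H)-X|<(b-a)/3$. In that case $g(H)=j$ whenever $X$ is on side $j$. Therefore
\begin{equation}\label{eq:separate}
\E[(\omega_1-\omega_0)g(H)]\ge c_0|E|-C\delta .
\end{equation}

Let $I=O\cap\{0<g<1\}$. By the same observation and \eqref{eq:slab}, $\rho(I)\le C(\delta+\eps)$. Moreover
\[
\big(\sqrt{\rho(I)}-\sqrt{\rho_*(I)}\big)^2\le\int(\sqrt\rho-\sqrt{\rho_*})^2\le\KL(\rho\|\rho_*)\le\eps .
\]
The density $\rho_*$ is bounded above and away from zero on $O$, so $|I|\le C(\delta+\eps)$. Since $\nabla g=0$ a.e.\ on $O\setminus I$,
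\begin{equation}\label{eq:perimeter}
\int_O|\nabla g|\le C\Lambda(\delta+\eps).
\end{equation}

\emph{Step 4: the interface is large.} For $r\le s/4$, let $g_r$ be a mollification of $g$ at radius $r$. Then $0\le g_r\le1$ and $\Lip(g_r)\le C/r$. By the choice of weights, $\E[(\omega_1-\omega_0)g_r(H_*)]=0$. Thus \eqref{eq:close} gives
\[
\E[(\omega_1-\omega_0)g_r(H)]\le C\sqrt\eps/r .
\]
Let $O'=B(h_0,3s/4)$. By \eqref{eq:close}, $\PP(H_*\in E,\ H\notin O')\le C\eps$. Using Pinsker's inequality to replace $\rho$ by $\rho_*$,
\[
\E\big[|g-g_r|(H);\,H_*\in E\big]\le C\sqrt\eps+C\int_{O'}|g-g_r|\le C\sqrt\eps+Cr\int_O|\nabla g| .
\]
Combining these bounds with \eqref{eq:separate} and \eqref{eq:perimeter},
\[
c_0|E|\le C\delta+C\sqrt\eps/r+Cr\Lambda(\delta+\eps).
\]
Take $r=C'\sqrt\eps$, with $C'$ so large that the middle term is at most $c_0|E|/2$. This is allowed for small $\eps$, and the claim follows.
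\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:price}]
With $\Theta=F^{-1}$, Proposition~\ref{prop:decoder} gives $\eps+\Lip(F^{-1})\eps^{3/2}\ge c$. This proves (i). Letting $\eps\to0$ also excludes $J(F)=J_*$.

For a network of depth $L$ with excess $\eps$, set
\[
\Theta(h)=h-Lf_L\big((\Id+f_L)^{-1}(h)\big).
\]
Then $\Lip(\Theta)\le1+L$, and $\Theta(F(X))-X=F(X)-X-\dot x(t)$ for $t\in(1-1/L,1)$. The last term of \eqref{eq:identity} gives $\E|\Theta(F(X))-X|^2\le L\eps/\gamma$. The proposition now yields $L\eps+L^2\eps^{3/2}\ge c$, which implies (ii).
\end{proof}

\subsection{Proofs in Section \ref{sec:examples}}

\begin{proof}[Proof of Proposition \ref{prop:two}]
Let $\alpha=a_1-a_2$. If $\alpha=0$, then $G$ is injective. Otherwise, for $x\perp\alpha$,
\[
G(x+t\alpha)=2\gamma x+a_2+f_x(t)\alpha,\qquad f_x(t)=2\gamma t+\eta_1(x+t\alpha).
\]
If $2\gamma+\langle\alpha,\nabla\eta_1\rangle\ge0$ everywhere, every $f_x$ is monotone, so the fibers of $G$ are intervals. Almost all fibers are finite, so they are points.

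If this derivative is negative somewhere, it is negative on an open set. Since $f_x(t)\to\pm\infty$ as $t\to\pm\infty$, an open set of values has more than one preimage. By (A2) and the area formula, for a.e.\ $z$ the conditional law of $X$ given $G(X)=z$ gives each preimage a positive weight, proportional to $p/|\det DG|$. So the optimum folds.

For Gaussian classes, $\det DG=(2\gamma)^{d-1}(2\gamma+\langle\alpha,\nabla\eta_1\rangle)$ is real analytic. It is not identically zero, since $\eta_1$ is bounded. This gives (A2). After a translation, the log-odds are $\frac12\langle x,Bx\rangle+\mathrm{const}$, with $B$ invertible and indefinite. The cone $\{\langle v,Bv\rangle=0\}$ is symmetric and spans $\R^d$, so it contains some $v$ with $\langle\alpha,Bv\rangle<0$. Along the ray $tv$ the posterior is constant, and $\langle\alpha,\nabla\eta_1(tv)\rangle=t\,\eta_1\eta_2\langle\alpha,Bv\rangle\to-\infty$.
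\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The lower bound is Theorem~\ref{thm:price}. For the upper bound we may take $L$ large. We prescribe trajectories for most points, check that their velocities are Lipschitz in position, and extend to blocks. The coordinates $u'$ do not move. Let $M=L/C_0$, with $C_0$ chosen in Step 3, and put
\[
w=M^{-2/3},\quad\delta=M^{-1/3},\quad R=\log M,\quad t_1=10R/M,\quad t_0=1/(2R+2).
\]
Note that $Mw\delta=1$ and $t_1=o(t_0)$.

\emph{Step 1: trajectories.} For a point with label $y$, write $u=w(n+r)$ with $r\in[-1,1)$. The lane index $n$ is even if $y=1$ and odd if $y=-1$. The margin $m=1-|r|$ satisfies $\PP(m\le s)\le Cs$. Call the point \emph{good} if $|S|\le R$ and $m\ge\delta M^{-10}$. The other points have probability at most $CM^{-10}$.

Let $j(m)=\min(m,(2\delta-m)_+)$. Starting from $m_0=m$, let
\[
\dot m_t=\begin{cases}Mj(m_t)&\text{on }[0,t_1],\\ 0&\text{on }[t_1,1-t_1],\\ -Mj(m_t)&\text{on }[1-t_1,1].\end{cases}
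\]
Then $m_1=m$, and good points have $m_t\ge\delta$ in the middle interval. Put $r_t=\operatorname{sign}(r)(1-m_t)$.

Let $P_t(s)=(1-t)\zeta(s)+ts$ and $B_t=(\Id-\zeta)\circ P_t^{-1}$. The first coordinate of the straight path from $X$ to $F_*(X)$ is
\[
\xi_t^*=P_t(S)+2y(1-t),\qquad\dot\xi_t^*=B_t(P_t(S))-2y .
\]
We have $0\le B_t'\le CR^3$ on $P_t([-R,R])$. For $t\ge1/2$, we have $0\le B_t'\le2$ and $|B_t''|\le C$ everywhere. Let $\xi_t=\xi_t^*$ until time $1-t_1$, and afterwards let
\[
\dot\xi_t=B_t(\xi_t)-2y\min(1,m_t/\delta).
\]
In this last interval, Gronwall's inequality gives
\begin{equation}\label{eq:last}
|\xi_t-P_t(S)|\le Ct_1,\qquad|\dot\xi_t-\dot\xi_t^*|\le Ct_1+2\cdot1\{m_t<\delta\}.
\end{equation}

Let $\tau(t)$ increase linearly from $0$ to $1$ on the middle interval and be constant elsewhere. Fix a smooth $\chi:\R\to[0,1]$ with $\chi(\xi)+\chi(-\xi)=1$ and $\chi=1$ on $[1/2,\infty)$. The second coordinate is
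\[
u_t=w\big(n+\theta_y(t,\xi_t)\,r_t\big),\qquad\theta_y(t,\xi)=(1-\tau)^2\chi(y\xi)+\tau/2 .
\]
Note that $\theta_1+\theta_{-1}=1-\tau(1-\tau)$. Good points satisfy $y\xi_t\ge1/2$ for $t\le t_0$. Along their trajectories, therefore, $\theta_y=1$ in the first interval, $\theta_y=1/2$ in the last, and $c/R\le\theta_y\le1$ throughout. In particular $u_0=u$ and $u_1=u-wr/2$. Their speeds are at most $CR$.

\emph{Step 2: the Lipschitz estimate.} Consider two good points at distance $\Delta$ at time $t$, and mark the quantities of the second with a bar. We claim that their velocities differ by at most $C_1M\Delta$, for an absolute constant $C_1$.

In the last interval, the lanes $w[n-\frac12,n+\frac12]$ tile the line. Both $\dot u_t$ and $y\min(1,m_t/\delta)$ are functions of $u_t$ that vanish on lane boundaries. Their Lipschitz constants are at most $M$ and $2/(w\delta)=2M$. Together with $B_t'\le2$, this proves the claim there.

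Before the last interval, points of the same class have first velocity components that differ by at most $CR^3\Delta$. For $t\le t_0$, points of opposite classes have $\Delta\ge1$, so the speed bound settles such pairs. In the first interval, $\dot u_t$ is an $M$-Lipschitz function of $u_t$ within each class. This settles the first interval.

In the middle interval, set $\theta=\theta_y(t,\xi_t)$ and $\tilde\theta=\theta_{\bar y}(t,\xi_t)$, both evaluated at the first point. Then
\begin{equation}\label{eq:lanes}
|n-\bar n+\theta r_t-\tilde\theta\bar r_t|\le C\Delta/w .
\end{equation}
Also $\dot u_t=w\dot\theta r_t$, where $\dot\theta$ is the derivative along the trajectory and $|\dot\theta|\le C(1+|S|)$.

If $n=\bar n$, then \eqref{eq:lanes} gives $|r_t-\bar r_t|\le CR\Delta/w$, and the two values of $\dot\theta$ differ by at most $CR^3\Delta$. So the second velocity components differ by at most $CR^3\Delta$.

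If $n\ne\bar n$, use $|r_t|,|\bar r_t|\le1-\delta$. For equal classes, the left side of \eqref{eq:lanes} is at least $2\delta$. For opposite classes, it is at least
\[
1-(1-\tau(1-\tau))(1-\delta)\ge\max(\delta,\tau(1-\tau)).
\]
In both cases $\Delta\ge cw\delta=c/M$. This controls the second velocity components, which are $O(wR)$. It remains to compare the first components for opposite classes. For $t_0\le t\le1/2$, we have $\Delta\ge cw/R$, and $R^2=o(Mw)$. For $t\ge1/2$, the difference is at most $2\Delta+8\le CM\Delta$. This proves the claim.

\emph{Step 3: blocks.} Choose $C_0=3C_1$. By Gronwall's inequality, the displacement of a good point during one time step $1/L$ is a well-defined function of its position at the start of the step. This function has Lipschitz constant at most $e^{1/3}-1<1/2$ and is bounded by $CR/L$. Extend it by Kirszbraun's theorem, and project its values onto the ball of that radius. We obtain a network $F$ whose layers follow the prescribed trajectories on good points. By Jensen's inequality, its transport cost on these points is at most that of the trajectories.

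At almost every point, the network has speed at most $CR$ and $|\log|\det DF||\le CL$. By the Cauchy--Schwarz inequality, the points that are not good contribute $O(M^{-4})$ to all the comparisons below.

\emph{Step 4: the objective.} Since $\rho_*(F_*(X))=2\zeta'(S)\,p(X)$, the formula for $J_*$ in the proof of Theorem~\ref{thm:opt}(ii) reads
\[
J_*=\E\Big[\ell(F_*(X),Y)+\log(2\zeta'(S))+\tfrac12|F_*(X)-X|^2\Big].
\]
We compare $J(F)$ with it term by term.

On good points, $u_1$ is locally independent of $\xi_0$, and $\partial u_1/\partial u=1/2$. Also
\[
\frac{\partial\xi_1}{\partial\xi_0}=\frac{P_{1-t_1}'(S)}{\zeta'(S)}\exp\int_{1-t_1}^1B_t'(\xi_t)\,dt .
\]
With $P_t(S)$ in place of $\xi_t$, the right side equals $1/\zeta'(S)$. So \eqref{eq:last} gives $-\log|\det DF|=\log(2\zeta'(S))+O(t_1^2)$.

The time spent with $m_t<\delta$ in the last interval is $M^{-1}\log_+(\delta/m)$. This quantity is independent of $S$ and has mean at most $C\delta/M$. By \eqref{eq:last}, the first coordinate adds at most $C(t_1^2+\delta/M)$ to the loss and the transport cost.

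In the first and last intervals, the second coordinate moves only if $m\le2\delta$. It then has speed at most $1$ and travels at most $4w\delta$. In the middle interval its speed is at most $Cw(1+|S|)$. Its transport cost is thus at most $C(w\delta^2+w^2)$. Its contribution to the loss is
\[
\tfrac12\E[(u-wr/2)^2-u^2]=-\tfrac w2\E[ur]+O(w^2)=O(w^2).
\]
For the last equality, note that given $y$, the variable $r$ is a mean-zero periodic function of $u$ with a primitive bounded by $w$. Integration by parts against the Gaussian density then gives $\E[ur]=O(w)$.

Altogether,
\[
J_L-J_*\le C\big(w^2+w\delta^2+\delta/M+t_1^2+M^{-4}\big)\le CM^{-4/3}.\qedhere
\]
\end{proof}

\end{document}
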